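\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\hf}{\widehat{F}_X}
\newcommand{\hfp}{\widehat{F}_{X'}}
\newcommand{\hfb}{\widehat{F}_{X,b}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\net}{\widetilde{\mathcal{W}}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\wpr}{w_{\mathrm{priv}}}
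\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small Private Gradients for Most Losses:\\ Optimal Rates for Differentially Private Non-Convex Optimization Beyond the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lowy, Ullman and Wright showed that a differentially private algorithm can find an $\tO(d^{2/3}/\eps n)$-stationary point of any smooth non-convex empirical loss. They conjectured that the convex rate $\sqrt d/\eps n$ is attainable, and asked whether their improvement can be made efficient. First, we sharpen their bound, under the same assumptions, to $\tO((\sqrt d+(dr^2)^{1/3})/\eps n)$. Here $r\lesssim\sqrt d$ is a Gaussian width of the near-minimizers, which the algorithm need not know. Second, we prove the conjectured rate for most instances. Add to \emph{any} loss, on \emph{any} data set, a public random linear term of size $\tO(d/\eps n)$. With high probability $r=\tO(1)$, and our algorithm attains the \emph{optimal} rate on the resulting loss. Third, if the Hessian is Lipschitz and $\eps n$ exceeds a polynomial in $d$ and the inverse size of the linear term, we attain the same rate in \emph{polynomial time}. Fourth, we show that the excess risk of our warm start has the optimal dependence on $r$. Our bound also improves the worst-case dependence on smoothness. We do not improve the worst-case exponent of $d$ when all problem parameters are constants.
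\end{abstract}

\section{Introduction}

Trained models can reveal the records they were trained on. \emph{Differential privacy} (DP)~\citep{dmns} is the standard way to prevent this. For convex losses, the cost of DP is known up to logarithmic factors~\citep{bst,arora}. For non-convex losses it is not. The usual goal in that case is an \emph{$\alpha$-stationary point} of the objective $g$, that is, a point $w$ with $\|\nabla g(w)\|\le\alpha$.

\paragraph{Stationary Points of Empirical Losses.}
Let $\hf(w)=\frac1n\sum_{i=1}^n f(w,x_i)$ for $w\in\R^d$. Suppose that $f$ is $L$-Lipschitz and $\beta$-smooth, and that a known set $\WW$ of diameter $D$ contains a minimizer. In this introduction $L,\beta,D$ are constants unless they are displayed.

The optimal $(\eps,\delta)$-DP rate for convex losses is $\widetilde\Theta(\sqrt d/\eps n)$~\citep{arora}. For non-convex losses, \citet{arora} and \citet{tran} obtained $\tO((\sqrt d/\eps n)^{2/3})$ in polynomial time. \citet{luw} started the DP-SPIDER method of \citet{arora} from the output of the exponential mechanism. Their main result (Corollary~4.3 there) is the rate
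\begin{equation}\label{eq:luw}
\tO\left(\frac{L}{\eps n}\left(\sqrt d+\kappa^{1/3}d^{2/3}\right)\right),\qquad \kappa:=\frac{\beta D}{L},
\end{equation}
which is better when $d<\eps n$. We know of no published improvement for general smooth losses. They conjectured that the convex rate is attainable. They also identified an obstacle: their warm start has excess risk about $d/\eps n$, which they expected to be unimprovable in the worst case.

\begin{center}
\fbox{\parbox{0.72\linewidth}{\textbf{Question 1.} For which non-convex losses can the factor $d^{1/6}$ between \eqref{eq:luw} and the convex rate be removed?}}
\end{center}

\paragraph{Contribution 1.}
We give an algorithm with rate
\[
\tO\left(\frac{\sqrt d+(d\,r_X^2)^{1/3}}{\eps n}\right),
\]
where the \emph{critical width} $r_X\lesssim\sqrt d$ measures the size of the set of near-minimizers (Theorem~\ref{thm:main}). Up to logarithms the bound is never worse than \eqref{eq:luw}, and it equals the convex rate whenever $r_X\lesssim d^{1/4}$. For $\kappa\le1$ it replaces $\kappa^{1/3}$ in \eqref{eq:luw} by $\kappa^{2/3}$ on every instance.

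\paragraph{Contribution 2.}
We show that instances of large critical width are rare. Fix any loss and any data set, and \emph{tilt} the loss by a public linear term $\ip bw$ with $b\sim\NN(0,\lambda^2\Id/d)$. If $\lambda\ge\tOm(d/\eps n)$, then with high probability our algorithm attains the optimal rate $\tO(\sqrt d/\eps n)$ on the tilted loss (Theorem~\ref{thm:tilt}). For constant $\lambda$ this covers, up to logarithms, the whole regime $d<\eps n$ of \citet{luw}. A tilt leaves the Hessian unchanged, and the tilted loss may have exponentially many spurious local minima.

\paragraph{Computational Efficiency.}
The warm start of \citet{luw} takes exponential time, and so does ours. They asked whether more efficient algorithms can improve on the earlier bounds.

\begin{center}
\fbox{\parbox{0.72\linewidth}{\textbf{Question 2.} Can a polynomial-time algorithm beat the rate $(\sqrt d/\eps n)^{2/3}$ without a convexity-like assumption?}}
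\end{center}

\paragraph{Contribution 3.}
For tilted losses with Lipschitz Hessian, we attain the optimal rate $\tO(\sqrt d/\eps n)$ in polynomial time once $\eps n\ge\tOm(d^{7/2}/\lambda^3)$ (Theorem~\ref{thm:poly}).

\paragraph{Contribution 4.}
We show that $\sqrt d/\eps n$ remains a lower bound for tilted losses. We also show that the excess risk $\tO(r_X^2/\eps n)$ of our warm start is optimal as a function of $r_X$ (Section~\ref{sec:lower}).

\paragraph{What We Do Not Prove.}
If $\kappa\ge1$ and $\WW$ is a ball, our worst-case bound equals \eqref{eq:luw}, so the conjecture of \citet{luw} in its worst-case form is not settled here. Contributions 2 and 3 are smoothed analyses in the sense of \citet{st}. They bound the gradient of the tilted loss, and the tilt is larger than the final error. Table~\ref{tab} summarizes the upper bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
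\toprule
Setting & Previous guarantee & This paper\\
\midrule
Every loss & $d^{2/3}/\eps n$ & $(\sqrt d+(d r_X^2)^{1/3})/\eps n$\\
Every loss, $\kappa\le1$ & $(\sqrt d+\kappa^{1/3}d^{2/3})/\eps n$ & $(\sqrt d+\kappa^{2/3}d^{2/3})/\eps n$\\
Tilted, $\eps n\gtrsim d/\lambda$ & $d^{2/3}/\eps n$ & $\sqrt d/\eps n$ (optimal)\\
Tilted, poly.\ time, $\eps n\gtrsim d^{7/2}/\lambda^3$ & $(\sqrt d/\eps n)^{2/3}$ & $\sqrt d/\eps n$ (optimal)\\
\bottomrule
\end{tabular}
\caption{Gradient norm bounds, without logarithms. The previous guarantees are from \citet{luw} (first three rows) and \citet{arora} (last row). Our bound in the last row assumes a Lipschitz Hessian.}\label{tab}
\end{table}

\subsection{Our Approach}

We keep the warm-start framework of \citet{luw} and change the warm start. Ours is objective perturbation~\citep{cms,kst} on a finite net, combined with propose-test-release~\citep{dl}. It releases the perturbed minimizer only if the objective grows quadratically around it. Replacing one sample changes the objective by a linear function plus a quadratically small remainder. The noise hides the linear part, and the growth absorbs the remainder. As in \citet{neel}, the privacy proof shifts the noise by a vector that depends on the minimizer. We then show that the noise needed to pass the test depends only on the width of the near-minimizers, and that a random tilt makes this width small.

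The efficient algorithm uses a local version of the last fact. It moves the tilt along a stationary random walk that ends at $b$, and descends privately after each move. At a point with a nearly singular Hessian, a small random move tends to force a long descent. The total descent is bounded, so such points are visited rarely. From a well-conditioned point, a noisy Newton iteration reaches the optimal rate.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation and recalls standard tools. Section~\ref{sec:warm} analyzes the warm start, and Section~\ref{sec:main} proves the general rate. Sections~\ref{sec:tilt} and~\ref{sec:poly} treat tilted losses. Section~\ref{sec:lower} gives lower bounds. Related work and routine proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Assumptions and Notation.}
Throughout, $\eps\in(0,1]$ and $\delta,\zeta\in(0,1/2]$, and $Z\sim\NN(0,\Id)$. The symbols $\tO$ and $\tOm$ hide polylogarithmic factors in all parameters, including $1/\delta$ and $1/\zeta$.

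\begin{assumption}\label{ass}
For every $x$, the function $f(\cdot,x)$ is $L$-Lipschitz on $\R^d$ and has $\beta$-Lipschitz gradient. Also, $\hf^*:=\inf_w\hf(w)>-\infty$.
\end{assumption}

This assumption is in force everywhere. We are given a compact set $\WW$ of diameter at most $D$. After a translation $0\in\WW$, so $\|w\|\le D$ on $\WW$. Put
\[
\Delta(w):=\hf(w)-\min_{\WW}\hf,\qquad \xi:=\min_\WW\hf-\hf^*.
\]
\citet{luw} prove \eqref{eq:luw} when $\xi\le LDd/\eps n$. We fix a $(D/n)$-net $\net\subset\WW$ with $|\net|\le(3n)^d$. It contains a point with $\Delta\le LD/n$.

\begin{definition}[Widths]
The \emph{Gaussian width} of a compact set $S$ is $\omega(S):=\E\max_{w\in S}\ip Zw$. The \emph{offset width} of $\hf$ at scale $\sigma>0$ is
\[
\omega_X(\sigma):=\E\max_{w\in\WW}\left[\ip Zw-\frac{\Delta(w)}{\sigma}\right].
\]
\end{definition}

The function $\omega_X$ is continuous and non-decreasing, and $\omega_X(\sigma)\le\omega(\WW)\le D\sqrt d$. Quantities of this kind are used to localize least squares estimators~\citep{chatterjee,lrs}.

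\paragraph{Differential Privacy.}
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\pr(\mathcal A(X)\in S)\le e^\eps\,\pr(\mathcal A(X')\in S)+\delta$ for all events $S$ and all $X,X'$ that differ in one sample. Privacy parameters add under adaptive composition~\citep{dr}. We use three more standard facts.

\begin{itemize}
\item[(F1)] Suppose that statistics with $\ell_2$-sensitivities $s_i$ are chosen adaptively and released with Gaussian noise of variance $\sigma_i^2$ per coordinate, where $s_i,\sigma_i$ are fixed in advance. If $\sum_i s_i^2/(2\sigma_i^2)\le\eps^2/(9\ln(1/\delta))$, the release is $(\eps,\delta)$-DP~\citep{bs}.
\item[(F2)] The \emph{exponential mechanism} on a finite set $S\subset\WW$ picks $w$ with probability proportional to $\exp(-\eps n\hf(w)/4LD)$. It is $\eps$-DP. With probability at least $1-\zeta$, its output satisfies $\hf(w)\le\min_S\hf+\frac{4LD}{\eps n}\ln(|S|/\zeta)$~\citep{mt,dr}.
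\item[(F3)] If $h$ is $D$-Lipschitz, then $\E e^{th(Z)}\le\exp(t\,\E h(Z)+t^2D^2/2)$~\citep[Theorem~5.5]{blm}. In particular, $\pr(\|Z\|>\sqrt d+\sqrt{2\ln(1/\zeta)})\le\zeta$.
\end{itemize}

\paragraph{Private Descent.}
We need two variants of the DP-SPIDER guarantee of \citet{arora}. Appendix~\ref{app:descent} proves both.

\begin{lemma}[Gradient Tracker]\label{lem:track}
Let $0<\eta\le L/\beta$ and let $M\ge0$ be an integer. There is an $(\eps,\delta)$-DP procedure that receives adaptively chosen points $z_0,\dots,z_M$ with $\|z_j-z_{j-1}\|\le\eta$ and returns an estimate $\nabla_j$ for each. The errors $\nabla_j-\nabla\hf(z_j)$ depend only on its internal noise. With probability at least $1-\zeta$, they all have norm at most
\[
\mathrm{err}(\eta,M)=\tO\left(\frac{\sqrt d}{\eps n}\left(L+\sqrt{L\beta M\eta}\right)\right).
\]
\end{lemma}

\begin{lemma}[Descent from a Warm Start]\label{lem:descent}
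There is an $(\eps,\delta)$-DP algorithm with the following property. If it starts at $w_0$ with $\hf(w_0)-\hf^*\le\psi$, then with probability at least $1-\zeta$ its output satisfies
\begin{equation}\label{eq:descent}
\|\nabla\hf(\wpr)\|\le\tO\left(\frac{L\sqrt d}{\eps n}+(L\beta\psi)^{1/3}\left(\frac{\sqrt d}{\eps n}\right)^{2/3}\right).
\end{equation}
The algorithm does not need to know $\psi$.
\end{lemma}

\section{Our Warm Start: Tested Objective Perturbation}\label{sec:warm}

For a function $H$, a point $w\in\net$ and a margin $m>0$, define the \emph{cell}
\[
C_w(H,m):=\left\{v\in\R^d:\ H(w')-H(w)-\ip v{w'-w}\ge\frac m2\|w'-w\|^2\ \text{ for all }w'\in\net\right\}.
\]
Thus $v\in C_w(H,m)$ says that $w$ minimizes $H-\ip v\cdot$ over $\net$ with quadratic growth $m$. For fixed $H$ and $m$ the cells are disjoint, because such a minimizer is unique. Write $m_j:=2\beta j/n$.

\begin{algorithm}[ht]
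\caption{Tested Objective Perturbation}\label{alg:top}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $X$, privacy parameters $(\eps,\delta)$, noise level $\sigma$.
\STATE Set $k=\lceil(2/\eps)\ln(4/\delta)\rceil$.
\STATE Draw $v\sim\NN(0,\sigma^2\Id)$, and draw $J\in\{k+1,\dots,2k+1\}$ with $\pr(J=j)\propto e^{\eps j/2}$.
\STATE If $v\in C_w(\hf,m_J)$ for some $w\in\net$, return $w$ with probability $1/2$.
\STATE In all other cases return $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy]\label{thm:priv}
If $\sigma\ge2Lk/n$, then Algorithm~\ref{alg:top} is $(\eps,\delta)$-DP.
\end{theorem}

\begin{proof}
Fix neighbors $X,X'$, and let $P,P'$ be the output distributions. Let $\gamma$ and $\phi$ be the law and the density of $v$. Put $g=\hfp-\hf$ and $h_w=\nabla g(w)$. Then $\|h_w\|\le2L/n\le\sigma/k$, and $|g(w')-g(w)-\ip{h_w}{w'-w}|\le\frac\beta n\|w'-w\|^2$. Hence, for every integer $t$ with $|t|<j$,
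\begin{equation}\label{eq:shift}
C_w(\hf,m_j)+th_w\subset C_w(\hf+tg,\,m_{j-|t|}).
\end{equation}

We first bound the privacy loss of the shift by $h_w$, namely
\[
\ell_w(v):=\ln\frac{\phi(v)}{\phi(v+h_w)}=\frac{\ip v{h_w}}{\sigma^2}+\frac{\|h_w\|^2}{2\sigma^2}.
\]
A Gaussian tail bound does not apply directly, since the selected $w$ depends on $v$. We use instead
\[
\frac{\phi(v-kh_w)}{\phi(v)}=\exp\left(k\ell_w(v)-\frac{(k^2+k)\|h_w\|^2}{2\sigma^2}\right)\ge e^{k\ell_w(v)-1}.
\]
Let $j\ge k+1$. By \eqref{eq:shift} with $t=-k$, the sets $C_w(\hf,m_j)-kh_w$ are disjoint. Therefore
\[
\sum_{w\in\net}\int_{C_w(\hf,m_j)}e^{k\ell_w-1}\,d\gamma\le\sum_{w\in\net}\gamma\big(C_w(\hf,m_j)-kh_w\big)\le1 .
\]
Markov's inequality gives
\[
\sum_{w\in\net}\gamma\big(C_w(\hf,m_j)\cap\{\ell_w>\eps/2\}\big)\le e^{1-k\eps/2}\le e\delta/4.
\]
On the rest of each cell, $\phi(v)\le e^{\eps/2}\phi(v+h_w)$. So \eqref{eq:shift} with $t=1$ gives, for every $S\subset\net$,
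\[
\sum_{w\in S}\gamma(C_w(\hf,m_j))\le e^{\eps/2}\sum_{w\in S}\gamma(C_w(\hfp,m_{j-1}))+e\delta/4 .
\]
Now $\pr(J=j)=e^{\eps/2}\,\pr(J=j-1)$ for $k+2\le j\le2k+1$, and $\pr(J=k+1)\le e^{-k\eps/2}\le\delta/4$. Averaging over $J$ and the final coin,
\[
P(S)\le e^\eps P'(S)+(1+e)\delta/8\le e^\eps P'(S)+\delta/2 .
\]
The same holds with $X$ and $X'$ exchanged. Since $P(\net)\le1/2\le P'(\bot)$,
\[
P(\bot)-P'(\bot)=P'(\net)-P(\net)\le(e^\eps-1)P(\net)+\delta/2\le(e^\eps-1)P'(\bot)+\delta/2 .
\]
Adding the last two displays covers the events that contain $\bot$.
\end{proof}

The next theorem shows that the test is passed once the noise level is proportional to the offset width.

\begin{theorem}[Excess Risk]\label{thm:util}
Let $r\ge D$ and $\sigma=128k(L+\beta r)/n$. Suppose that $\omega_X(2\sigma)\le2r$. Then, with probability at least $1/4$, Algorithm~\ref{alg:top} returns a point $w$ with $\Delta(w)\le20\sigma r$.
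\end{theorem}

\begin{proof}
Let $\bar m=m_{2k+1}$ be the largest margin tested. Then $\bar m\le6\beta k/n\le\sigma/(21r)$. Put $c=\bar mD^2/2+LD/n$, so that $c\le\sigma r/42+\sigma r/128\le\sigma r/30$.

For $m\in\{0,\bar m\}$, let $y_m=y_m(Z)$ maximize $\sigma\ip Zw-\Delta(w)+\frac m2\|w\|^2$ over $\net$, with a fixed rule for ties. Let $A_m=\E\ip Z{y_m}$ and $B_m=\E\Delta(y_m)$. Comparing $y_m$ with a fixed net point that has $\Delta\le LD/n$ gives $B_m\le\sigma A_m+c$. The definition of $\omega_X$ gives $A_m\le2r+B_m/(2\sigma)$. Together these yield
\begin{equation}\label{eq:AB}
A_m\le4r+c/\sigma\le4.1r,\qquad B_m\le5\sigma r .
\end{equation}

Let $U_y=\{u:y_{\bar m}(u/\sigma)=y\}$. For $u\in U_y$ and $w\in\net$,
\[
\hf(w)-\hf(y)-\ip u{w-y}\ge\frac{\bar m}2\left(\|w\|^2-\|y\|^2\right)=\ip{\bar my}{w-y}+\frac{\bar m}2\|w-y\|^2 .
\]
That is, $U_y+\bar my\subset C_y(\hf,\bar m)$. The cells are disjoint and the sets $U_y$ partition $\R^d$. With $\phi$ the density of $v$, Jensen's inequality and \eqref{eq:AB} give
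\begin{align*}
\pr\Big(v\in\bigcup_yC_y(\hf,\bar m)\Big)&\ge\sum_y\int_{U_y}\phi(u+\bar my)\,du
=\E\exp\left(-\frac{\bar m\ip Z{y_{\bar m}}}\sigma-\frac{\bar m^2\|y_{\bar m}\|^2}{2\sigma^2}\right)\\
&\ge\exp\left(-\frac{4.1}{21}-\frac1{882}\right)\ge\frac34 .
\end{align*}
On this event the test is passed for every value of $J$, and the point that passes is $y_0(v/\sigma)$. By \eqref{eq:AB} and Markov's inequality, $\Delta(y_0(v/\sigma))\le20\sigma r$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and the coin halves this.
\end{proof}

\section{Improved Rates for Non-Convex Empirical Losses}\label{sec:main}

Algorithm~\ref{alg:main} tries a geometric grid of widths and keeps the best candidate. Let
\[
\mathcal R=\{2^iD:\ i=0,1,\dots,\lfloor\log_2\sqrt d\rfloor\},\qquad Q=\lceil4\ln(4/\zeta)\rceil,\qquad K=Q|\mathcal R|,
\]
and put
\[
\theta:=\frac{256}n\left\lceil\frac{8K}\eps\ln\frac{8K}\delta\right\rceil=\tO\left(\frac1{\eps n}\right).
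\]

\begin{algorithm}[ht]
\caption{Width-Adaptive Warm Start and Descent}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $X$, privacy parameters $(\eps,\delta)$, failure probability $\zeta$.
\STATE For each $r\in\mathcal R$, run Algorithm~\ref{alg:top} $Q$ times with parameters $(\eps/4K,\delta/2K)$ and $\sigma=\theta(L+\beta r)/2$. Let $S$ be the set of points returned.
\STATE Add to $S$ the output of the $(\eps/8)$-DP exponential mechanism on $\net$.
\STATE Choose $w_0$ by the $(\eps/8)$-DP exponential mechanism on $S$.
\STATE Run the algorithm of Lemma~\ref{lem:descent} from $w_0$ with parameters $(\eps/2,\delta/2,\zeta/4)$, and return its output $\wpr$.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Critical Width]
$r_X:=\min\{r\ge D:\ \omega_X(\theta(L+\beta r))\le r\}$.
\end{definition}

The minimum exists by continuity, and
\begin{equation}\label{eq:rmax}
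r_X\le\max\{D,\omega(\WW)\}\le D\sqrt d .
\end{equation}

\begin{theorem}[Stationary Points for Non-Convex ERM]\label{thm:main}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP. For every $X$, with probability at least $1-\zeta$,
\[
\hf(w_0)-\hf^*\le\psi:=\xi+\tO\left(\min\left\{LD,\ \frac{LDd}{\eps n},\ \frac{(L+\beta r_X)r_X}{\eps n}\right\}\right),
\]
and $\wpr$ satisfies \eqref{eq:descent} with this $\psi$. In particular, if $\xi=0$ and $L,\beta,D$ are constants, then
\[
\|\nabla\hf(\wpr)\|\le\tO\left(\frac{\sqrt d+(d\,r_X^2)^{1/3}}{\eps n}\right).
\]
\end{theorem}

\begin{proof}
Each run of Algorithm~\ref{alg:top} has $k=\theta n/256$, so its noise level is $\sigma=128k(L+\beta r)/n$. Privacy follows from Theorem~\ref{thm:priv}, (F2), Lemma~\ref{lem:descent} and composition.

By \eqref{eq:rmax}, some $r\in\mathcal R$ lies in $(r_X/2,r_X]$. For this $r$, monotonicity gives
\[
\omega_X(2\sigma)\le\omega_X(\theta(L+\beta r_X))\le r_X\le2r.
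\]
By Theorem~\ref{thm:util}, except with probability $(3/4)^Q\le\zeta/4$, the set $S$ contains a point with $\Delta\le10\theta(L+\beta r_X)r_X$. By (F2), except with probability $\zeta/4$, it also contains a point with $\Delta\le\tO(LDd/\eps n)$. Except with probability $\zeta/4$, the choice of $w_0$ loses a further $\tO(LD/\eps n)$, which both bounds absorb. Finally, $\Delta(w_0)\le LD$ always. Lemma~\ref{lem:descent} completes the proof.
\end{proof}

Gradients have norm at most $L$, so taking $\zeta=1/(2n)$ gives the same bound on $\E\|\nabla\hf(\wpr)\|$. The first term of the minimum recovers the DP-SPIDER rate, and the second recovers \eqref{eq:luw}. The third gives the following improvements.

\begin{corollary}\label{cor:main}
Suppose that $\xi=0$. Each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] If $\kappa\le1$, then $\|\nabla\hf(\wpr)\|\le\tO\big(\frac L{\eps n}(\sqrt d+\kappa^{2/3}d^{2/3})\big)$.
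\item[(b)] If $L,\beta,D$ are constants, then $\|\nabla\hf(\wpr)\|\le\tO\big((\sqrt d+(d\,\omega(\WW)^2)^{1/3})/\eps n\big)$.
\item[(c)] Suppose also that $\Delta(w)\ge\frac\mu2\operatorname{dist}(w,S^*)^2$ on $\WW$, for a compact set $S^*\subset\WW$ and some $\mu\ge\theta d(\beta+L/D)$. Then (b) holds with $\omega(S^*)$ in place of $\omega(\WW)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), \eqref{eq:rmax} gives $\psi\le\tO(LD(\sqrt d+\kappa d)/\eps n)$. The second term of \eqref{eq:descent} is then $\tO(\frac L{\eps n}(\kappa^{1/3}\sqrt d+\kappa^{2/3}d^{2/3}))$. Part (b) follows directly from \eqref{eq:rmax}. For (c), put $t=\operatorname{dist}(w,S^*)$. Then
\[
\ip Zw-\frac{\Delta(w)}\sigma\le\max_{y\in S^*}\ip Zy+\|Z\|t-\frac{\mu t^2}{2\sigma}\le\max_{y\in S^*}\ip Zy+\frac{\sigma\|Z\|^2}{2\mu}.
\]
So $\omega_X(\theta(L+\beta r))\le\omega(S^*)+r/2$ for all $r\ge D$, and $r_X\le\max\{D,2\omega(S^*)\}$.
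\end{proof}

Part (a) gives the convex rate for $\kappa\le d^{-1/4}$, whereas \eqref{eq:luw} needs $\kappa\le d^{-1/2}$. Part (b) improves on DP-SPIDER whenever $\omega(\WW)^2\ll\eps n$, even if $d>\eps n$. Part (c) gives the convex rate for losses with up to $e^{\sqrt d}$ global minimizers at unknown locations, since $\omega(S^*)\le D\sqrt{2\ln|S^*|}$. Unlike the quasar-convex and Kurdyka--{\L}ojasiewicz conditions studied by \citet{luw}, its hypothesis allows spurious local minima.

\section{Optimal Rate for Randomly Tilted Losses}\label{sec:tilt}

Fix $f$ and $X$, and then draw $b\sim\NN(0,s^2\Id)$, where $s=\lambda/\sqrt d$. The \emph{tilted loss} is $f(w,x)-\ip bw$, with empirical loss
\[
\hfb(w):=\hf(w)-\ip bw .
\]
The vector $b$ is public, and privacy must hold for each value of $b$. Put $\Lambda:=\lambda(1+\sqrt{2\ln(1/\zeta)/d})$. By (F3), $\pr(\|b\|>\Lambda)\le\zeta$. As before, we need to know a set that contains a minimizer.

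\begin{assumption}\label{ass:tilt}
$\Lambda\le L$, and the ball $\WW=\{\|w\|\le D/2\}$ contains a minimizer of $\hfb$ whenever $\|b\|\le\Lambda$.
\end{assumption}

A sufficient condition is
\begin{equation}\label{eq:coercive}
\hf(w)\ge\hf(0)+\Lambda\|w\|\qquad\text{whenever }\|w\|\ge D/2 .
\end{equation}
For example, add the regularizer $3L_0\sqrt{1+\|w\|^2}$ to any smooth $L_0$-Lipschitz loss. Then \eqref{eq:coercive} holds with $D=6$ for all $\Lambda\le L_0$ and all data sets.

\begin{lemma}[Random Tilts Have Small Width]\label{lem:tilt}
Let $\omega_{X,b}$ be the offset width of $\hfb$. For each $\sigma>0$, with probability at least $1-\zeta$ over $b$,
\[
\omega_{X,b}(\sigma)\le\frac\sigma s\,\omega(\WW)+D\sqrt{2\ln(1/\zeta)} .
\]
\end{lemma}

\begin{proof}
Let $\Phi(v)=\max_{w\in\WW}[\ip vw-\hf(w)]$, and let $w(v)$ be a measurable maximizer. Take $Z$ independent of $b$, and put $y=b+\sigma Z$. Since $\Phi(b)\ge\Phi(y)-\sigma\ip Z{w(y)}$,
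\[
\omega_{X,b}(\sigma)=\frac{\E[\Phi(y)\mid b]-\Phi(b)}\sigma\le\E[\ip Z{w(y)}\mid b].
\]
Let $a=\sigma/\sqrt{s^2+\sigma^2}$ and $Y=y/\sqrt{s^2+\sigma^2}$. Then $Z=aY+\sqrt{1-a^2}\,Y'$, where $Y$ and $Y'$ are independent standard Gaussian vectors. The point $w(y)$ is a function of $Y$. Let $h(Y)=\max_{w\in\WW}\ip Yw$, which is $D$-Lipschitz and has mean $\omega(\WW)$. For $t>0$, apply Jensen's inequality, integrate over $Y'$, and use (F3):
\[
\E e^{t\omega_{X,b}(\sigma)}\le\E e^{t\ip Z{w(y)}}\le e^{t^2(1-a^2)D^2/2}\,\E e^{tah(Y)}\le e^{ta\,\omega(\WW)+t^2D^2/2}.
\]
The claim follows from the Chernoff bound and $a\le\sigma/s$.
\end{proof}

\begin{theorem}[Optimal Rate for Tilted Losses]\label{thm:tilt}
Run Algorithm~\ref{alg:main} on the tilted loss, with $2L$ in place of $L$. It is $(\eps,\delta)$-DP for every $b$. Suppose that Assumption~\ref{ass:tilt} holds and that
\[
\lambda\ge\theta d(L+\beta D),\qquad\text{where }\theta=\tO(1/\eps n).
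\]
Then, with probability at least $1-3\zeta$ over $b$ and the algorithm,
\[
\hfb(w_0)-\hfb^*\le\tO\left(\frac{(L+\beta D)D}{\eps n}\right),\qquad
\|\nabla\hfb(\wpr)\|\le\tO\left(\frac L{\eps n}\left(\sqrt d+\kappa^{2/3}d^{1/3}\right)\right).
\]
In particular, $\|\nabla\hfb(\wpr)\|\le\tO(L\sqrt d/\eps n)$ whenever $\kappa\lesssim d^{1/4}$.
\end{theorem}

\begin{proof}
The privacy proofs use only bounds on $\hfp-\hf$, which does not depend on $b$.

Let $r=2D\sqrt{2\ln(1/\zeta)}\ge2D$ and $\sigma=\theta(2L+\beta r)$. Since $\omega(\WW)\le D\sqrt d/2$,
\[
\frac\sigma s\,\omega(\WW)\le\frac{\theta d\,(2L+\beta r)D}{2\lambda}\le\frac{\theta d\,(L+\beta D)\,r}{2\lambda}\le\frac r2 .
\]
By Lemma~\ref{lem:tilt}, the critical width of $\hfb$ is at most $r$, except with probability $\zeta$. Also $\|b\|\le\Lambda$, except with probability $\zeta$. In that case the tilted loss is $2L$-Lipschitz and has $\xi=0$. Now apply Theorem~\ref{thm:main}.
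\end{proof}

Thus, on most instances, the excess risk of our warm start has no polynomial dependence on $d$ at all.

\section{Optimal Rate in Polynomial Time}\label{sec:poly}

We keep the model of Section~\ref{sec:tilt}, and assume that $\nabla^2f(\cdot,x)$ is $\rho$-Lipschitz in operator norm for every $x$.

\begin{theorem}[Efficient Algorithm for Tilted Losses]\label{thm:poly}
Let $L,\beta,\rho,D$ be constants, let $\Lambda\le L$, and suppose that
\[
\eps n\ge\tOm\left(\frac{d^{7/2}}{\lambda^3\zeta^{7/2}}\right).
\]
Then Algorithm~\ref{alg:walk} is $(\eps,\delta)$-DP for every $b$. It uses $\mathrm{poly}(n,d)$ arithmetic operations and evaluations of $\nabla f$ and $\nabla^2f$. For every $X$ that satisfies \eqref{eq:coercive}, with probability at least $1-13\zeta$ over $b$ and the algorithm,
\[
\|\nabla\hfb(\wpr)\|\le\tO\left(\frac{\sqrt d}{\eps n}\right).
\]
\end{theorem}

The parameters are
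\[
\mu=\frac{\zeta\lambda}{768\,dD},\qquad
\alpha=\min\left\{\frac{\mu^2}{160\rho},\frac s8\right\},\qquad
\eta=\frac\alpha\beta,\qquad
M=\left\lceil\frac{12LD}{\zeta\alpha\eta}\right\rceil .
\]
Define $a\in(0,1]$ by $1-(1-a)^2=(8\alpha/s)^2$, and let $T=\lceil L/(a\lambda)\rceil$. Then
\begin{equation}\label{eq:params}
32\alpha^2d/\lambda^2\le a\le64\alpha^2d/\lambda^2,\qquad L\le Ta\lambda\le2L .
\end{equation}
Given an estimate $\nabla$ of $\nabla\hf(z)$, a \emph{descent step for the tilt $b'$} moves $z$ to $z^+=z-\eta(\nabla-b')/\|\nabla-b'\|$. If the estimate has error at most $\alpha$ and $\|\nabla-b'\|>2\alpha$, then smoothness gives
\begin{equation}\label{eq:step}
\widehat F_{X,b'}(z^+)\le\widehat F_{X,b'}(z)-\eta\alpha+\beta\eta^2/2=\widehat F_{X,b'}(z)-\eta\alpha/2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Descent Along a Random Walk of Tilts}\label{alg:walk}
\begin{algorithmic}[1]
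\STATE \textbf{Input:} Data $X$, tilt $b$, privacy parameters $(\eps,\delta)$.
\STATE Draw $I$ uniformly from $\{0,\dots,T-1\}$ and set $b_I=b$.
\STATE For $t=I,\dots,1$, draw $b_{t-1}\sim\NN((1-a)b_t,\,64\alpha^2\Id)$.
\STATE Start the $(\eps/2,\delta/2)$-DP tracker of Lemma~\ref{lem:track} at $z=0$. Let $\nabla$ denote its estimate at the current point. If more than $M$ steps are ever needed, return $0$.
\FOR{$t=0,\dots,I$, skipping the rounds with $\|b_t\|>\Lambda$}
\WHILE{$\|\nabla-b_t\|>2\alpha$}
\STATE Take a descent step for the tilt $b_t$.
\STATE If now $\|z\|\ge D/2$, walk straight back to $0$ in $\lceil\|z\|/\eta\rceil$ equal steps.
\ENDWHILE
\ENDFOR
\STATE Run the $(\eps/2,\delta/2)$-DP method of Lemma~\ref{lem:newton} from $z$, and return its output $\wpr$.
\end{algorithmic}
\end{algorithm}

Write $\sigma_{\min}$ for the smallest singular value. The main step is to show that the loop ends at a well-conditioned point.

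\begin{lemma}\label{lem:walk}
Suppose that \eqref{eq:coercive} holds and that $\mathrm{err}(\eta,M)\le\alpha$. With probability at least $1-11\zeta$, the loop ends at a point $z$ with $\|\nabla\hfb(z)\|\le3\alpha$ and $\sigma_{\min}(\nabla^2\hf(z))\ge\mu$.
\end{lemma}

\begin{proof}
\textbf{A forward process.}
Let $b_0\sim\NN(0,s^2\Id)$ and $b_t=(1-a)b_{t-1}+8\alpha Z_t$ for $t=1,\dots,T$, with independent standard Gaussian vectors $Z_t$. This chain is stationary and reversible. So, given $I$, its first $I+1$ terms have the same law as the tilts in the algorithm. We may therefore run rounds $0,\dots,T$ on this chain and examine the state after an independent uniform round $I$.

For the analysis, we \emph{freeze} the process for good if it is about to consult an estimate whose index exceeds $M$ or whose error exceeds $\alpha$. A walk back to $0$ consults no estimates, so it is always completed. Unless it freezes, this process agrees with the algorithm. Let $w_t$ be its position after round $t$, and let $w_{-1}=0$. Then $\|w_t\|\le D/2$, and $w_t$ is determined by $b_0,\dots,b_t$ and the noise of the tracker.

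\medskip\noindent\textbf{The path is short.}
Let $H_t(w)=\hf(w)-\hf(0)-\ip{b_t}w$, and let $S_t$ be the number of descent steps in round $t$. By \eqref{eq:coercive}, a completed walk back to $0$ does not increase $H_t$. Hence \eqref{eq:step} gives
\[
H_t(w_t)\le H_t(w_{t-1})-\eta\alpha S_t/2 .
\]
For $t\ge1$, the vector $Z_t$ is independent of $w_{t-1}$, so
\[
\E[H_t(w_{t-1})-H_{t-1}(w_{t-1})]=a\,\E\ip{b_{t-1}}{w_{t-1}}\le a\lambda D/2 .
\]
Also $H_0(w_{-1})=0$ and $\E H_T(w_T)\ge-(L+\lambda)D/2\ge-LD$. Summing over $t$ and using \eqref{eq:params},
\[
\frac{\eta\alpha}2\,\E\sum_{t=0}^TS_t\le LD+\frac{Ta\lambda D}2\le\frac32\,Ta\lambda D .
\]
Let $N$ be the total number of steps. A walk back to $0$ takes no more steps than the descent that left $0$, so $N\le2\sum_tS_t$. Thus
\begin{equation}\label{eq:length}
\E[\eta N]\le6Ta\lambda D/\alpha\le12LD/\alpha .
\end{equation}
By Markov's inequality, $\pr(N>M)\le\zeta$. Together with Lemma~\ref{lem:track}, this shows that the process freezes with probability at most $2\zeta$.

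\medskip\noindent\textbf{Ill-conditioned points force long moves.}
Let $E_t$ be the event that $\sigma_{\min}(\nabla^2\hf(w_t))<\mu$. On $E_t$, choose a unit vector $u$, as a function of $w_t$, with $\|\nabla^2\hf(w_t)u\|\le\mu$. Given the past, $\ip{\nabla\hf(w_t)-b_{t+1}}u$ is Gaussian with standard deviation $8\alpha$. So it has absolute value at least $4\alpha$ with probability at least $1-1/\sqrt{2\pi}\ge1/2$.

Suppose that this happens, that round $t+1$ is not skipped, and that the process never freezes. Then $\|\nabla\hf(w_{t+1})-b_{t+1}\|\le3\alpha$. With $x=\|w_{t+1}-w_t\|$, Taylor's theorem gives
\[
\alpha\le|\ip{\nabla\hf(w_{t+1})-\nabla\hf(w_t)}u|\le\mu x+\rho x^2/2 .
\]
Since $\alpha\le\mu^2/\rho$, this forces $x\ge\alpha/(2\mu)$. A given round is skipped with probability at most $\zeta$. By Markov's inequality,
\[
\tfrac12\,\pr(E_t)\le3\zeta+\frac{2\mu}\alpha\,\E\|w_{t+1}-w_t\| .
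\]
Average over $t=0,\dots,T-1$, and use $\sum_t\|w_{t+1}-w_t\|\le\eta N$ with \eqref{eq:length} and \eqref{eq:params}:
\[
\tfrac12\,\pr(E_I)\le3\zeta+\frac{12\mu a\lambda D}{\alpha^2}\le3\zeta+\frac{768\mu dD}\lambda=4\zeta .
\]
The conclusion holds unless $E_I$ occurs, the process freezes, or round $I$ is skipped. These events have total probability at most $8\zeta+2\zeta+\zeta$.
\end{proof}

The last stage is Newton's method with a fixed noisy Hessian. Appendix~\ref{app:newton} gives the proof.

\begin{lemma}\label{lem:newton}
Let $\alpha\le\min\{L,\mu^2/(160\rho)\}$ and $\eps n\ge\tOm(\beta d^{3/2}/\mu+L\sqrt d/\alpha)$. There is an $(\eps,\delta)$-DP polynomial-time method with the following property. If it starts at $z$ with $\|\nabla\hfb(z)\|\le3\alpha$ and $\sigma_{\min}(\nabla^2\hf(z))\ge\mu$, then with probability at least $1-2\zeta$ it returns an $\tO(L\sqrt d/\eps n)$-stationary point of $\hfb$.
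\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The loop sees the data only through the tracker, so privacy follows by composition. For constant $L,\beta,\rho,D$ we have $\mu=\Theta(\zeta\lambda/d)$, $\alpha=\Theta(\mu^2)$ and $M\eta=O(1/(\zeta\alpha))$. Hence $\mathrm{err}(\eta,M)\le\alpha$ holds once
\[
\eps n\ge\tOm\big(\sqrt d\,\zeta^{-1/2}\alpha^{-3/2}\big)=\tOm\big(d^{7/2}\lambda^{-3}\zeta^{-7/2}\big).
\]
This also implies the sample size condition of Lemma~\ref{lem:newton}, and it makes $M$ and $T$ polynomial in $n$. Lemmas~\ref{lem:walk} and~\ref{lem:newton} now give the bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both results in this section are proved in Appendix~\ref{app:lower}. The first shows that the rates in Theorems~\ref{thm:tilt} and~\ref{thm:poly} are optimal up to logarithms.

\begin{proposition}[Tilted Losses]\label{prop:lb1}
Let $\delta=o(1/n)$. There is a loss with constant $L,\beta,\rho,D$, satisfying \eqref{eq:coercive} for all $\Lambda\le1$ and all data sets, such that the following holds. For every $\lambda$ and every $(\eps,\delta)$-DP algorithm, there is a data set $X$ on which $\|\nabla\hfb(\wpr)\|=\Omega(\min\{1,\sqrt d/\eps n\})$ with probability at least $1/3$ over $b$ and the algorithm.
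\end{proposition}

\begin{proposition}[Warm Starts]\label{prop:lb2}
Let $1\le p\le\min\{d,\eps n\}$ be an integer and let $\delta\le\eps/10$. Let $\WW$ be the unit ball of a $p$-dimensional subspace, so that $r_X\le2\sqrt p$. There is a loss with constant $L,\beta$ such that every $(\eps,\delta)$-DP algorithm has expected excess risk at least $p/(12\eps n)$ on some data set with $\xi=0$.
\end{proposition}

\paragraph{Limits of Warm Starting.}
Proposition~\ref{prop:lb2} shows that the excess risk $\tO(r_X^2/\eps n)$ in Theorem~\ref{thm:main} is optimal. For $p=d$ it is a smooth version of the lower bound of \citet{gtu}, as \citet{luw} expected. A tilt changes $\Delta$ on the unit ball by at most $2\|b\|$. So, for minimization over $\WW$, the lower bound $\Omega(d/\eps n)$ survives tilts with $\lambda\le d/(48\eps n)$. The threshold $\lambda\approx d/\eps n$, at which the excess risk drops to $\tO(1/\eps n)$, is therefore sharp up to logarithms. Proposition~\ref{prop:lb2} concerns excess risk only, and gives no lower bound for stationarity.

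\section{Conclusion}

The factor $d^{1/6}$ in the rate of \citet{luw} can be removed unless the near-minimizers have large Gaussian width, and a small random tilt rules that out. With more samples and a Lipschitz Hessian, the optimal rate on tilted losses can be reached in polynomial time. We have not determined the worst-case rate for $\kappa\ge1$. It would also be useful to lower the requirement $\eps n\gtrsim d^{7/2}$ of the efficient algorithm, and to extend the results to population losses.

\appendix
\section*{Appendix}

\section{Further Discussion of Related Work}

\paragraph{Warm Starts.}
The reduction from stationarity to excess risk is due to \citet{luw}. \citet{ll} apply it to bilevel problems. They also record a rate of $\tO(d/\eps n)$, which is weaker than \eqref{eq:luw} for constant $\kappa$.

\paragraph{Objective Perturbation.}
\citet{ttz} bound the excess risk of objective perturbation for convex losses by the Gaussian width of the domain. \citet{neel} treat non-convex losses on a discrete domain, with noise inversely proportional to the spacing of the domain. Our noise does not depend on the spacing. \citet{rkw} emphasize that the noise and the minimizer are dependent, and their privacy bound for general smooth convex losses depends on $d$. In Theorem~\ref{thm:priv}, the disjointness of the shifted cells handles this dependence. Recent variants use quadratic perturbations~\citep{cc}, or finitely many gradient steps on strongly convex objectives~\citep{wa}.

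\paragraph{Random Tilts.}
That a random linear term isolates an optimum is a classical principle~\citep{mvv,bv}. Lemmas~\ref{lem:tilt} and~\ref{lem:walk} are quantitative statements of this kind. The change of variables in Theorem~\ref{thm:util} is a Gaussian form of the sliding paraboloid argument from elliptic regularity theory; see \citet{savin}. By Sard's theorem, almost every tilt has only non-degenerate critical points, but this gives no polynomial bound on their conditioning. \citet{ads} use random tilts to find stationary points of convex stochastic problems.

\section{Private Descent}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
We use the full-batch SPIDER estimator~\citep{spider,arora}. Let $q=\lceil L/(\beta\eta)\rceil\le2L/(\beta\eta)$, and put
\[
\sigma_1^2=\frac{54(L^2+L\beta M\eta)\ln(1/\delta)}{(\eps n)^2}.
\]
If $q$ divides $j$, let $\nabla_j=\nabla\hf(z_j)+\NN(0,\sigma_1^2\Id)$. Otherwise let
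\[
\nabla_j=\nabla_{j-1}+\nabla\hf(z_j)-\nabla\hf(z_{j-1})+\NN(0,\sigma_1^2\Id/q).
\]
The two kinds of release have sensitivities $2L/n$ and $2\beta\eta/n$. The sum in (F1) is at most
\[
\frac2{n^2\sigma_1^2}\left[\left(1+\frac Mq\right)L^2+Mq\beta^2\eta^2\right]\le\frac{6(L^2+L\beta M\eta)}{n^2\sigma_1^2}=\frac{\eps^2}{9\ln(1/\delta)} .
\]
This proves privacy. The error at step $j$ is the sum of the noise vectors added since the last multiple of $q$. It is Gaussian with variance at most $2\sigma_1^2$ per coordinate. By (F3) and a union bound, we can take
\[
\mathrm{err}(\eta,M):=\sqrt2\,\sigma_1\left(\sqrt d+\sqrt{2\ln((M+1)/\zeta)}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We make one run for each $\alpha\in\{L2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, and split $\eps,\delta,\zeta$ evenly among the runs. In the run for $\alpha$, let $\eta=\alpha/\beta$, and let $M$ be the largest integer with $\mathrm{err}(\eta,M)\le\alpha$. Skip the run if there is none. Starting at $w_0$, take up to $M$ descent steps for the zero tilt, as defined before \eqref{eq:step}. The run \emph{succeeds}, and stops, as soon as $\|\nabla_j\|\le2\alpha$. Return the last point of the successful run with the smallest $\alpha$, or $w_0$ if no run succeeds.

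With probability at least $1-\zeta$, every estimate in every run has error at most that run's $\alpha$. A successful run then ends at a $3\alpha$-stationary point. By \eqref{eq:step}, at most $2\psi/(\eta\alpha)$ consecutive points can fail the stopping test. So the run succeeds if $\mathrm{err}(\eta,\lfloor2\psi/(\eta\alpha)\rfloor)\le\alpha$. This condition follows from
\[
\tO\left(\frac{\sqrt d}{\eps n}\left(L+\sqrt{L\beta\psi/\alpha}\right)\right)\le\alpha .
\]
It holds for all $\alpha\ge\alpha^*$, where $\alpha^*\ge L/n$ has the order of the right side of \eqref{eq:descent}. If $\alpha^*\le L$, some value on the grid lies in $[\alpha^*,2\alpha^*]$, and the output is $6\alpha^*$-stationary. If $\alpha^*>L$, every point is $\alpha^*$-stationary.
\end{proof}

\section{The Newton Stage}\label{app:newton}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Let $z_0=z$ and $P=\lceil\log_2n\rceil$. Release $\widetilde H$, which is $\nabla^2\hf(z_0)$ with Gaussian noise added to each entry. The Frobenius sensitivity of the Hessian is $2\beta\sqrt d/n$, and $\widetilde H$ is almost surely invertible. For $j=0,\dots,P-1$, let
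\[
z_{j+1}=z_j-\widetilde H^{-1}(g_j+u_j),\qquad g_j:=\nabla\hfb(z_j),
\]
where $u_j$ is Gaussian noise for sensitivity $2L/n$. Return $z_P$. We split the budget in (F1) evenly among the $P+1$ releases, so the method is $(\eps,\delta)$-DP.

By (F3) and the bound on $\eps n$, with probability at least $1-2\zeta$ we have
\[
\|\widetilde H-\nabla^2\hf(z_0)\|_F\le\tO\left(\frac{\beta d^{3/2}}{\eps n}\right)\le\frac\mu8,\qquad
\max_j\|u_j\|\le\nu:=\tO\left(\frac{L\sqrt d}{\eps n}\right),\qquad P\nu\le\alpha .
\]
In particular $\|\widetilde H^{-1}\|\le2/\mu$. We show by induction that $\|g_j\|\le3\alpha2^{-j}+3\nu$. This holds for $j=0$. If it holds up to some $j<P$, then for every $i\le j+1$,
\[
\|z_i-z_0\|\le\frac2\mu\sum_{l\le j}\left(3\alpha2^{-l}+4\nu\right)\le\frac{20\alpha}\mu\le\frac\mu{8\rho}.
\]
So the average $\bar H_j$ of $\nabla^2\hf$ over the segment $[z_j,z_{j+1}]$ satisfies $\|\widetilde H-\bar H_j\|\le\mu/4$. Moreover,
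\[
g_{j+1}=g_j+\bar H_j(z_{j+1}-z_j)=(\widetilde H-\bar H_j)\widetilde H^{-1}(g_j+u_j)-u_j .
\]
Hence $\|g_{j+1}\|\le\frac12(\|g_j\|+\nu)+\nu\le3\alpha2^{-j-1}+3\nu$, which completes the induction. Finally, $\|g_P\|\le3L/n+3\nu$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lb1}]
We use the following consequence of \citet[Lemma~5.1]{bst}. Let $\delta=o(1/n)$. For every $(\eps,\delta)$-DP estimator there are $n$ points in the unit ball, with mean $\bar x$, such that with probability at least $1/3$ the estimate is at distance $\Omega(\min\{1,\sqrt d/\eps n\})$ from $\bar x$.

Let $h(w)=3\sqrt{1+\|w\|^2}$ and $f(w,x)=h(w)-\ip xw$ for $\|x\|\le1$. This loss has constant $L,\beta,\rho$, and it satisfies \eqref{eq:coercive} with $D=6$ for all $\Lambda\le1$. Given an algorithm for tilted losses, draw $b$, run the algorithm, and output $\nabla h(\wpr)-b$. This is an $(\eps,\delta)$-DP estimator of $\bar x$, and its error is exactly $\|\nabla\hfb(\wpr)\|$.
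\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb2}]
By a volume argument, $\WW$ contains points $c_u$, indexed by $u\in\{0,1\}^p$, at pairwise distances at least $1/2$. Let $\chi(y)=\max\{0,1-16\|y\|^2\}^2$. The bumps $\chi(\cdot-c_u)$ are positive on disjoint balls. The data universe consists of the pairs $(i,t)\in[p]\times\{0,1\}$ and a null point with zero loss. Put
\[
f(w,(i,t))=-\sum_{u:\,u_i=t}\chi(w-c_u).
\]
This loss has constant $L$ and $\beta$.

Let $g=\lfloor1/\eps\rfloor\ge1/(2\eps)$, so that $gp\le n$. For $z\in\{0,1\}^p$, let the data set contain $g$ copies of each $(i,z_i)$, padded with null points. Then
\[
\hf(w)=-\frac gn\sum_u\big(p-\|u-z\|_1\big)\,\chi(w-c_u),
\]
which is minimized at $c_z\in\WW$. If $c_u$ is the center nearest to the output of the algorithm, the excess risk is at least $\frac gn\|u-z\|_1$.

Let $z$ be uniform. Flipping $z_i$ changes $g$ samples. Applying the definition of DP $g$ times gives
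\[
\pr(u_i=z_i)\le e^{g\eps}\,\pr(u_i\ne z_i)+ge^{g\eps}\delta\le e\,\pr(u_i\ne z_i)+e/10 .
\]
So $\pr(u_i\ne z_i)\ge1/6$ for each $i$, and the expected excess risk is at least $gp/(6n)\ge p/(12\eps n)$.
\end{proof}

\end{document}
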